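# Provably Short Automata Embeddings for Near-Optimal Automata-Conditioned Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In automata-conditioned reinforcement learning (RL), a frozen encoder maps the current task automaton to an embedding, and a policy acts on that embedding. Existing guarantees require the embedding to identify the task. We ask how many bits are needed if the policy only has to be $\epsilon$-optimal, in every environment of a family with $p$ real parameters. For effective horizon $H$, we construct one encoder that serves automata of all sizes with $\tilde O((H/\epsilon)^{p/2})$ bits. A lower bound matches both exponents. For $p\ge7$, the optimal length for $n$-state automata in the worst family is $\tilde\Theta(\min\{n,(H/\epsilon)^{p/2}\})$.

## 1. Introduction

Multi-task policies receive their objective at runtime. Temporal logic (Vaezipoor et al., 2021) and Deterministic Finite Automata (DFAs) (Yalcinkaya et al., 2024) state such objectives unambiguously. In the automata approach, an encoder is pretrained and frozen. A policy is then trained in a particular environment, where at each step it sees the embedding of what remains of the task.

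Yalcinkaya et al. (2025) observed that this arrangement loses nothing if DFAs that are not bisimilar receive different embeddings, and proposed learning such embeddings from a bisimulation metric. An embedding of this kind is a lossless description of the task, so its length in bits grows with the automaton. Practical embeddings have fixed width and precision. *How much of a task must an embedding retain for control to remain nearly optimal?*

If the encoder knew the environment, it could output the optimal actions and nothing else. The question is therefore about the cost of not knowing the environment. We suppose that the encoder knows only a family of environments with $p$ parameters. Examples are a gridworld with an unknown slip probability, or all environments of a given size.

We find that the required length saturates. An embedding may have to be nearly as long as the automaton's transition table until the automaton has about $(H/\epsilon)^{p/2}$ states. Beyond that point it need not grow.

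**Contributions.** Section 3 states the problem and gives an $O((H/\epsilon)^{p/2})$-bit encoder for any given task distribution (Theorem 1). Section 4 contains the main construction, a single encoder that is $\epsilon$-optimal on *every* DFA at a polylogarithmic extra cost (Theorem 2). Section 5 proves the matching lower bound and shows that exact optimality never saturates (Theorem 3).

**Related Work.** Balakrishnan et al. (2026) obtain compact, exact task representations from alternating automata, of a size that depends on the task. Lossy compression has been studied for states (Abel et al., 2016) and environment models (Arumugam and Van Roy, 2022). Cho et al. (2026) study the complexity of parametric environment families for zero-shot transfer. Richens et al. (2025) ask what a policy that handles all goals must know about its environment. Our question exchanges the roles of goal and environment, and our lower bound shares their use of temporal goals as statistical tests. We know of no earlier bound on the length of near-optimal automata embeddings.

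Theorem 1 adapts the polytope approximation of Dudley (1974). Theorem 2 builds on policy switching (Chang et al., 2004) and generalized policy improvement (Barreto et al., 2017). Its geometry is that of Macbeath regions (Macbeath, 1952; Ewald et al., 1970). Lemma 8 is a version for functions of known facts about these regions (see Arya et al., 2022), proved by a polar-volume integral of the kind used in Funk geometry (Faifman, 2024). The new ingredient is a penalty that respects the Bellman equation and forces switching to select such regions. Theorem 3 uses proper scoring rules (Savage, 1971) and the random access code argument (Ambainis et al., 2002).

## 2. Background

**Notation.** $\Delta(X)$ is the set of distributions on $X$, and $\mathbb I\{\cdot\}$ is an indicator. $B_r\subset\mathbb R^p$ is the Euclidean ball of radius $r$ about the origin. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Constants $c,C>0$ may change from line to line. They depend only on the environment family, and never on $\gamma$, $\epsilon$, $n$ or the DFA. Tildes hide powers of $\log(2H/\epsilon)$ and $\log n$.

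### 2.1 Families of Markov Decision Processes

**Definition 1 (Environment Family).** A *$p$-parameter family* has finite sets of states $S$ and actions $A$, a labeling $L:S\to\Sigma$, and transition probabilities
$$P_\theta(s,a,s')=\xi_{s,a}(\theta)_{s'}^2,\qquad\theta\in\mathbb R^p.$$
Each $\xi_{s,a}$ is a real-analytic, $\mathbb Z^p$-periodic map into the unit sphere of $\mathbb R^S$.

Periodicity only spares us boundary cases. For example, a slip probability can be written as $\sin^2 2\pi\theta$. In spherical coordinates, *all* Markov Decision Processes (MDPs) on $S$ and $A$ form one family, with $p=|S||A|(|S|-1)$.

### 2.2 Deterministic Finite Automata

We use the task model of Yalcinkaya et al. (2025).

**Definition 2 (Plan DFA).** A *plan DFA* over $\Sigma$ has accepting, rejecting and undecided states, and states of the first two kinds are sinks. Two plan DFAs are *bisimilar* if they give the same three-valued verdict on every finite word. $D_{\Sigma,n}$ denotes the set of all minimal plan DFAs with at most $n$ states. $T(\mathcal A,\sigma)$ is obtained by advancing the initial state of $\mathcal A$ along the letter $\sigma$ and minimizing.

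## 3. DFA-Conditioned Reinforcement Learning with Short Embeddings

We first couple an environment with a task.

**Definition 3 (DFA-Conditioned MDP).** At $x=(s,\mathcal A)$, action $a$ draws $s'\sim P_\theta(s,a,\cdot)$ and leads to $(s',T(\mathcal A,L(s')))$. If the new DFA has accepted or rejected, the reward is $1$ or $-1$ respectively, and the episode ends. Otherwise the reward is $0$.

We write $V^\pi_\theta(x),V^*_\theta(x)\in[-1,1]$ for discounted values. For each $\theta$ we fix a deterministic stationary policy $\pi^*_\theta$ that is optimal at every $x$. One exists because only finitely many states are reachable from each $x$.

**Definition 4 (Embedding Length).** An encoder $\phi:D_{\Sigma,n}\to\{0,1\}^b$ is *$\epsilon$-sufficient* if for every $\theta$ there is a policy $\pi_\theta:S\times\{0,1\}^b\to\Delta(A)$ with
$$V_\theta^{\pi_\theta\circ\phi}(x)\ge V^*_\theta(x)-\epsilon\quad\text{for all }x.$$
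Here $(\pi_\theta\circ\phi)(s,\mathcal A)=\pi_\theta(s,\phi(\mathcal A))$. Let $b(n,\epsilon)$ be the least such $b$.

In the *average* version, the inequality is required, for every $\theta$, only in expectation over $x\sim\iota\times\mathcal D$. The initial state distribution $\iota$ and the task distribution $\mathcal D$ are known to the encoder. Let $\bar b(n,\epsilon)\le b(n,\epsilon)$ be the least length for the worst $\iota$ and $\mathcal D$.

**Problem 1.** Determine $b(n,\epsilon)$ and $\bar b(n,\epsilon)$.

The transition table gives $b(n,0)=O(n\log n)$. Coarsening the bisimulation metric does not give short embeddings. Consider the binary DFAs that read $\lfloor H\rfloor$ letters and then accept or reject according to an arbitrary Boolean function. Any two receive opposite rewards on some word, so their bisimulation distance is at least $2\gamma^{H-1}\ge2/e$. An encoder that keeps all such distant tasks apart needs $2^{\lfloor H\rfloor}$ bits.

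### 3.1 Short Embeddings for a Task Distribution

Our upper bounds rest on a regularity property that does not involve the size of the DFA.

**Lemma 1.** There is $w=c/\sqrt H\le1$ such that, for every stationary $\pi$ and every $x$, the map $\theta\mapsto V^\pi_\theta(x)$ extends holomorphically to $\|\operatorname{Im}\theta\|_\infty\le w$, with modulus at most $2$. Put $\kappa=4p/w^2=\Theta(H)$. On $\mathbb R^p$, the gradient of this map has norm at most $\sqrt\kappa$, and its Hessian has operator norm at most $\kappa$.

**Theorem 1.** For every $p$-parameter family, every $n$ and every $\epsilon\in(0,1]$,
$$\bar b(n,\epsilon)\le C(H/\epsilon)^{p/2}.$$

All proofs are in the appendix. By Lemma 1, the optimal expected return becomes convex in $\theta$ after adding $\kappa\|\theta\|^2$. A few supporting planes approximate it, and each plane corresponds to at most $p+1$ policies. The embedding lists the actions these policies take on the current DFA.

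## 4. Constructing Provably Short Automata Embeddings

The policies in Theorem 1 are chosen for $\mathcal D$, and they may fail on individual tasks. We could choose them for each DFA instead. However, the agent sees only the embedding of the *current* DFA, so its choices would be replaced at every step, and the losses could add up.

Two standard remedies each give the wrong exponent. Listing optimal actions on a uniform grid of parameters takes order $(H/\epsilon^2)^{p/2}$ bits. Storing optimal values to accuracy $\epsilon/H$, as the bound of Singh and Yee (1994) for greedy policies requires, takes order $(H^2/\epsilon)^{p/2}$ bits by the entropy bound of Bronshtein (1976).

We instead let the agent switch within one large library of policies, common to all DFAs. Penalties ensure that few members of the library can be selected at any given state, and only those are stored.

### 4.1 Cells and Their Merits

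Fix $\eta\in(0,1]$ and put $r=\sqrt{\eta/\kappa}\le w/2$. For an ellipsoid $E\subset\mathbb R^p$ with center $\mu_E$, write $E^0=E-\mu_E$ and $tE=\mu_E+tE^0$. Call $E$ and $E'$ *close* if $E\subseteq2E'$ and $E'\subseteq2E$. Fix a maximal family $\mathcal E$ of ellipsoids, no two of them close. Every ellipsoid is then close to a member of $\mathcal E$.

**Definition 5 (Cell).** Let $h_1,\dots,h_p$ be principal semi-axis vectors of $E\in\mathcal E$, multiplied by $5\sqrt p$. We call $E$ a *cell* if all $\|h_i\|\le r$. Its *probes* are the $2p$ points $\mu_E\pm h_i$, and its policy is $\pi_E=\pi^*_{\mu_E}$. It is *eligible* at $\theta$ if $\theta\in2E$.

**Definition 6 (Merit).** Let $\rho_E(v,x)=\frac12(V^*_v(x)-V^{\pi_E}_v(x))\in[0,1]$ and $\Phi(t)=3t-t^2$. Define
$$U_E(x)=\sum_{\text{probes }v}\Phi(\rho_E(v,x)),\qquad\lambda_E=\eta\ln\frac{\operatorname{vol}B_r}{\operatorname{vol}E}\ge0.$$
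The *merit* of $E$ is
$$W_E(\theta,x)=V^{\pi_E}_\theta(x)-U_E(x)-\lambda_E.$$
Let $W(\theta,x)$ be the supremum of the merits of cells eligible at $\theta$. An eligible cell attaining it *wins* at $(\theta,x)$.

The term $\lambda_E$ favors large cells, while $U_E$ charges a cell whose policy does not stay good across it. The probes are environments other than the true one. The concavity of $\Phi$ absorbs this mismatch, so that merits nearly satisfy a Bellman inequality in the true environment.

Write $R^a_\theta(x)$ for the expected reward. Write $(\mathsf P^a_\theta f)(x)$ for $\gamma$ times the expectation of $f$ at the next state, with $f=0$ once the episode has ended.

**Lemma 2.** If $E$ is eligible at $\theta$ and $a=\pi_E(x)$, then
$$R^a_\theta(x)+\big(\mathsf P^a_\theta W_E(\theta,\cdot)\big)(x)\ge W_E(\theta,x)-C\eta/H.$$

### 4.2 Encoding a DFA by Its Winning Cells

Fix $x$ and define
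$$F(\theta)=V^*_\theta(x)+\kappa\|\theta\|^2,\qquad\Gamma(\theta,h)=F(\theta+h)+F(\theta-h)-2F(\theta),$$
$$K(\theta)=\{h:\Gamma(\theta,h)\le\eta\}.$$
By Lemma 1, $F$ is a maximum of $\kappa$-strongly convex functions, so it is $\kappa$-strongly convex. The symmetric convex body $K(\theta)$ describes how far $F$ stays nearly affine around $\theta$. Although the cells were fixed without reference to $x$, winners have this shape.

**Lemma 3.** For all $\theta$ and $x$, some cell wins, and
$$W(\theta,x)\ge V^*_\theta(x)-C\eta\ln(2/\eta).$$
Every winner satisfies $E\subseteq\theta+CK(\theta)$ and $\operatorname{vol}E\ge c\operatorname{vol}K(\theta)$.

**Lemma 4.** For each $x$, at most $C(H/\eta)^{p/2}$ cells win at $(\theta,x)$ for some $\theta\in[0,1]^p$.

The embedding of $\mathcal A$ lists, for each $s$, the cells that win somewhere at $x=(s,\mathcal A)$, together with their actions and approximate merits. The policy follows the best listed cell that is eligible.

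**Theorem 2.** For every $p$-parameter family and every $\epsilon\in(0,1]$, there is one encoder that is $\epsilon$-sufficient on plan DFAs of all sizes and has length at most
$$C(H/\epsilon)^{p/2}\log^{3p/2+1}(2H/\epsilon).$$

The cell being followed may be absent from the next embedding. This happens only when another cell has greater merit there, so its absence costs nothing. The loss in Lemma 3 is paid once per episode.

## 5. Lower Bounds

We now show that the exponent $p/2$ is necessary in both $H$ and $1/\epsilon$.

Let $d\ge1$ be least with $4^d\ge p$, and put $q=2^d$. The hard family has $\Sigma=A=\{0,1\}$ and runs in *rounds* of $2d+2$ steps. The labels of a round spell out:

1. one bit chosen by the agent;
2. a uniformly random coin index $j\in\{1,\dots,q^2\}$;
3. a toss of coin $j$, read as a sign with mean $\beta_j$.

Here $\beta_j=\frac12\sin2\pi\theta_j$ for $j\le p$, and the remaining coins are fair. The appendix implements this with $6q-2\le12\sqrt p$ states.

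A hard task holds a table $z$, with one bit for each point of a grid of bias vectors. The agent first gives a one-bit answer and then reports a grid point. The DFA tests the report against fresh tosses, and pays a bonus if the answer equals the table entry at the reported point. False reports cost at least the bonus. The agent must therefore know the entry at the true biases, and the encoder does not know which entry that is.

Let $k_1,k_2\ge1$ be powers of two. Put $m=256k_1^2$ and
$$G=\{(8i+i'/k_2)/\sqrt m:\ i,i'\in\mathbb Z,\ 0\le i<k_1,\ 0\le i'<k_2\}\subset[0,\tfrac12].$$

**Lemma 5.** Let $Y_u$ be $m^{-1/2}$ times a sum of $m$ independent signs of mean $u$. There is a function $\operatorname{sc}:G\times\mathbb R\to[0,1]$ such that, for distinct $u,u'\in G$,
$$\mathbb E\operatorname{sc}(u,Y_u)\ge\mathbb E\operatorname{sc}(u',Y_u)+\frac1{24k_2^2}.$$

**Lemma 6.** Let $\nu=1/(96q^2k_2^2)$. There are an integer $\tau\le C(k_1^2+\log k_2)$ and plan DFAs $\mathcal A_z$, for $z\in\{0,1\}^{G^p}$, each with at most $C(k_1k_2)^{\max\{p,7\}}$ states, with the following property. Suppose the bias vector is $\beta\in G^p$ and the task $\mathcal A_z$ starts at the beginning of a round. Then a first action different from $z_\beta$ loses at least $\gamma^{\tau-1}\nu$ in value.

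**Theorem 3.** For every $p\ge1$, the family above admits $c>0$ such that the following hold for $n\ge1/c$, with $n_p=n^{\min\{1,p/7\}}$.

1. If $2^{-cH}\le\epsilon\le c$, then $\bar b(n,\epsilon)\ge c\min\{n_p,(H/\epsilon)^{p/2}\}$.
2. For every $\gamma\in(0,1)$, we have $\bar b(n,0)\ge cn_p$.

For $p\ge7$ and $\epsilon$ in the stated range, the three theorems and the transition table give, for this family,
$$b(n,\epsilon)=\tilde\Theta\big(\min\{n,(H/\epsilon)^{p/2}\}\big).$$
For every $p$ and all sufficiently large $n$, they give $\bar b(n,\epsilon)=\Theta((H/\epsilon)^{p/2})$, with no logarithmic gap. In contrast, exact optimality needs $\Omega(n)$ bits already in environments with $22$ states.

The results also cover an encoder that knows only the size of the environment.

**Corollary 1.** Fix $k\ge22$. Define $b(n,\epsilon)$ over all MDPs with $k$ states, two actions and any binary labeling. With constants depending on $k$, if $n\ge1/c$ and $2^{-cH}\le\epsilon\le c$, then
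$$c\min\{n,(H/\epsilon)^{k^2/288}\}\le b(n,\epsilon)\le\tilde O\big(\min\{n,(H/\epsilon)^{k(k-1)}\}\big).$$

## 6. Conclusion

Near-optimal control does not require an embedding to identify its task. For large automata, the worst-case length is $(H/\epsilon)^{p/2}$ up to logarithms, where $p$ counts the environment parameters unknown to the encoder.

These results concern information. Our encoders depend on the family and the discount, and we do not claim that gradient training finds them. We leave open whether Theorem 2 needs its logarithms, and the exact dependence on $n$ before saturation when $p<7$.

## Appendix A. Convex Geometry

We use three classical facts.

- **(John, 1948.)** An origin-symmetric convex body $K$ contains a centered ellipsoid $I$ with $K\subseteq\sqrt p\,I$. Hence its polar satisfies $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\ge c$.
- **(Rogers and Shephard, 1957.)** A compact convex set $Z\subset\mathbb R^p$ satisfies $\operatorname{vol}(Z-Z)\le\binom{2p}p\operatorname{vol}Z$.
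- **(Rockafellar, 1970, §23.)** For a finite convex function $F$, let $\partial_\eta F(\theta)$ be the set of $g$ for which $\theta$ minimizes $F-\langle g,\cdot\rangle$ up to $\eta$. This set is compact and convex, with support function $h\mapsto\inf_{t>0}(F(\theta+th)-F(\theta)+\eta)/t$.

**Lemma 7.** For any ellipsoid $I$ and any $\Lambda\ge2$, at most $\Lambda^C$ members $E\in\mathcal E$ satisfy $E\subseteq\Lambda I$ and $\operatorname{vol}E\ge\operatorname{vol}I/\Lambda$.

*Proof.* Closeness is affinely invariant, so assume $I=B_1$. Write $E=\mu+MB_1$. Then $\|\mu\|,\|M\|\le\Lambda$ and $|\det M|\ge1/\Lambda$, so $MB_1\supseteq B_{\Lambda^{-p}}$. Two such ellipsoids with $\|\mu-\mu'\|+\|M-M'\|\le\Lambda^{-p}$ are therefore close. The pairs $(\mu,M)$ are thus $\Lambda^{-p}$-separated in a ball of radius $2\Lambda$ in dimension $p^2+p$. Comparing volumes bounds their number. ∎

**Lemma 8.** The objects $F,\Gamma,K$ of Section 4.2 have the following properties.

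(a) If $\Gamma(\mu,\cdot)\le M$ on a set $Z$ and $\mu'\pm h\in\mu+Z$, then $\Gamma(\mu',h)\le2M$.

(b) $B_{r\sqrt\eta/4}\subseteq K(\theta)\subseteq B_r$. If $t\ge1$ and $\Gamma(\theta,h)\le t\eta$, then $h\in tK(\theta)$.

(c) If $\theta'\in\theta+K(\theta)/8$, then $K(\theta)/4\subseteq K(\theta')\subseteq4K(\theta)$.

(d) $\int_{[-1,2]^p}d\theta/\operatorname{vol}K(\theta)\le Cr^{-p}$.

*Proof.* (a) Subtract from $F$ a supporting affine function at $\mu$. This leaves $\Gamma$ unchanged. Now $F\ge0$ everywhere and $F\le M$ on $\mu+Z$, which gives the claim.

(b) Strong convexity and Lemma 1 give
$$\kappa\|h\|^2\le\Gamma(\theta,h)\le2\sqrt\kappa\|h\|+2\kappa\|h\|^2,$$
and the inclusions follow. The last claim holds because $\Gamma(\theta,\cdot)$ is convex and vanishes at $0$.

(c) If $\theta'\in\theta+K(\theta)/2$, then (a) gives $\Gamma(\theta',\cdot)\le2\eta$ on $K(\theta)/2$. Thus $K(\theta)\subseteq4K(\theta')$ by (b). Under the hypothesis of (c), this also gives $\theta\in\theta'+K(\theta')/2$, so we can exchange the two points.

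(d) Fix $\theta$ and put $Z=\partial_\eta F(\theta)$. To bound its volume, subtract a supporting affine function at $\theta$, which only translates $Z$. For $h$ on the boundary of $K(\theta)$, the numbers $F(\theta\pm h)$ are then nonnegative and sum to $\eta$.

The ratio $(F(\theta+th)+\eta)/t$ is at least $\eta$ for $t\le1$. By convexity it is at least $F(\theta+h)$ for $t\ge1$. So the support function of $Z$ at $\pm h$ is at least $F(\theta\pm h)$, and that of $Z-Z$ at $h$ is at least $\eta$. Hence $Z-Z\supseteq\eta K(\theta)^\circ$, and
$$\operatorname{vol}\partial_\eta F(\theta)\ge c\eta^p/\operatorname{vol}K(\theta).$$

Return to the original $F$. Consider the pairs $(\theta,g)$ with $\theta\in[-1,2]^p$ and $g\in\partial_\eta F(\theta)$. For $g\ne0$,
$$\|g\|\le F(\theta+g/\|g\|)-F(\theta)+\eta\le C\kappa.$$
For fixed $g$, strong convexity confines $\theta$ to a ball of radius $\sqrt2r$. The set of pairs therefore has volume at most $C(\kappa r)^p$. By Fubini's theorem, the integral in (d) is at most $C(\kappa r/\eta)^p=Cr^{-p}$. ∎

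## Appendix B. Proofs of Theorems and Lemmas

### Proof of Lemma 1

By periodicity and compactness, each $\xi=\xi_{s,a}$ extends holomorphically, with bounded derivative, to a fixed strip around $\mathbb R^p$. There $\|\operatorname{Im}\xi(\theta)\|\le C\|\operatorname{Im}\theta\|_\infty$. The identity $\sum_{s'}\xi_{s'}^2=1$ persists in the strip. Taking its real part gives
$$\sum_{s'}|\xi_{s'}^2|=1+2\|\operatorname{Im}\xi\|^2\le1+1/H$$
whenever $\|\operatorname{Im}\theta\|_\infty\le w=c/\sqrt H$.

Consider the Bellman operator of $\pi$ with these complex weights, on the finitely many states reachable from $x$. It is a sup-norm contraction with factor $\gamma(1+1/H)<1$. It preserves the ball of radius $1+1/H$, since each successor contributes either $\pm1$ or $\gamma$ times a value, and both have modulus at most $1$.

Its iterates from $0$ therefore converge uniformly to a holomorphic extension bounded by $2$. Cauchy's estimates bound first partial derivatives by $2/w$ and second partial derivatives by $4/w^2$. ∎

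### Proof of Theorem 1

Let $\pi$ range over the finitely many deterministic stationary policies on $S\times D_{\Sigma,n}$. Put
$$f_\pi(\theta)=\mathbb E_{x\sim\iota\times\mathcal D}V^\pi_\theta(x)+\kappa\|\theta\|^2,\qquad f=\max_\pi f_\pi.$$
These functions are $\kappa$-strongly convex. On $[0,1]^p$, the subgradients of $f$ lie in $B_{C\kappa}$. Take a $\sqrt{\kappa\epsilon}$-net of this ball, of size at most $C(\kappa/\epsilon)^{p/2}$.

For each net point $g$, let $\mu_g$ minimize $f-\langle g,\cdot\rangle$. Then $g\in\partial f(\mu_g)$, which is the convex hull of the gradients of the $f_\pi$ attaining the maximum at $\mu_g$. By Carathéodory's theorem, a set $\Pi_g$ of at most $p+1$ such policies suffices to express $g$. Convexity gives
$$\max_{\pi\in\Pi_g}f_\pi(\theta)\ge f(\mu_g)+\langle g,\theta-\mu_g\rangle.$$

Given $\theta\in[0,1]^p$, take $g'\in\partial f(\theta)$ and a nearest net point $g$. Strong convexity gives $\|\theta-\mu_g\|\le\|g'-g\|/\kappa$. Hence
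$$f(\theta)-f(\mu_g)-\langle g,\theta-\mu_g\rangle\le\langle g'-g,\theta-\mu_g\rangle\le\epsilon.$$
So some policy in $\bigcup_g\Pi_g$ is $\epsilon$-optimal on average at $\theta$.

Let $\phi(\mathcal A)$ list $\pi(s,\mathcal A)$ for all $s$ and all policies in this union. The policy $\pi_\theta$ always reads the entry of the one that is good at $\theta$. ∎

### Proof of Lemma 2

Let $Q,Q'$ be distributions on a finite set with $\|\sqrt Q-\sqrt{Q'}\|\le\zeta$, and let $f$ take values in $[0,1]$. Put $u=\mathbb E_Qf$ and $\sigma^2=\mathbb E_{Q'}(f-u)^2$. Since
$$Q'-Q=2\sqrt{Q'}\,(\sqrt{Q'}-\sqrt Q)-(\sqrt{Q'}-\sqrt Q)^2,$$
Cauchy–Schwarz gives $|\mathbb E_{Q'}f-u|\le2\zeta\sigma+\zeta^2$. Expanding the quadratic $\Phi$ about $u$, with $|\Phi'(u)|\le3$, gives
$$\mathbb E_{Q'}\Phi(f)\le\Phi(u)+6\zeta\sigma+3\zeta^2-\sigma^2\le\Phi(u)+12\zeta^2.\tag{1}$$

Fix a probe $v$ and write $\rho=\rho_E(v,\cdot)$. The Bellman inequality for $V_v^*$ and the Bellman equation for $V^{\pi_E}_v$ give $(\mathsf P^a_v\rho)(x)\le\rho(x)$.

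Regard discounting as an independent stop with probability $1-\gamma$, after which $\rho=0$. Let $Q$ and $Q'$ be the joint laws of the next environment state and this stop under $v$ and $\theta$, respectively. Since $\|\theta-v\|\le2r$ and $\xi_{s,a}$ is Lipschitz, we may take $\zeta^2=Cr^2\le C\eta/H$.

The function $\Phi$ is increasing on $[0,1]$ and vanishes at $0$. Thus (1) yields
$$(\mathsf P^a_\theta\Phi(\rho))(x)\le\Phi(\rho(x))+C\eta/H.$$
Sum over the probes. The lemma follows from $\mathsf P^a_\theta\lambda_E\le\lambda_E$ and the Bellman equation for $V^{\pi_E}_\theta$. ∎

### Proof of Lemma 3

Fix $\theta$ and $x$, and write $K=K(\theta)$. For a cell with center $\mu$, the policy $\pi_E$ is optimal at $\mu$. The second difference of its value with step $h$ has modulus at most $\kappa\|h\|^2$. Hence
$$\Gamma(\mu,h)-3\kappa\|h\|^2\le2\rho_E(\mu+h,x)+2\rho_E(\mu-h,x)\le\Gamma(\mu,h).\tag{2}$$

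*A cell of high merit.* Let $I$ be a John ellipsoid of $K$, and put $\alpha=5\sqrt p$. Choose $E\in\mathcal E$ close to $\theta+I/(4\alpha)$. Then $\theta\in2E$ and $\operatorname{vol}E\ge c\operatorname{vol}K$.

Both $\mu_E-\theta$ and $E^0$ lie in $K/(2\alpha)$. So $h_i\in K/2\subseteq B_r$, and $E$ is a cell. For $h\in\{h_1,\dots,h_p,\theta-\mu_E\}$ we have $\mu_E\pm h\in\theta+K$, and Lemma 8(a) gives $\Gamma(\mu_E,h)\le2\eta$.

By (2), $V_\theta^{\pi_E}(x)\ge V^*_\theta(x)-2\eta$ and $U_E(x)\le3p\eta$. Therefore
$$W(\theta,x)\ge V^*_\theta(x)-\eta\ln\frac{\operatorname{vol}B_r}{\operatorname{vol}K}-C\eta.\tag{3}$$
Lemma 8(b) turns this into the stated bound.

By Lemma 7, only finitely many eligible cells exceed any given positive volume. Since $W_E\le1-\lambda_E$, the supremum is attained.

*The shape of a winner.* Now let $E$ be any winner. From (3) and $V_\theta^{\pi_E}\le V_\theta^*$,
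$$0\le U_E(x)\le\eta\ln\frac{\operatorname{vol}E}{\operatorname{vol}K}+C\eta.\tag{4}$$
In particular, $\operatorname{vol}E\ge c\operatorname{vol}K$.

Since $\Phi(u)\ge2u$ on $[0,1]$, inequality (2) gives $\Gamma(\mu_E,h_i)\le U_E(x)+3\eta$. By convexity, the same bound holds on $\operatorname{conv}\{\pm h_i\}\supseteq5E^0$.

Put $t=2U_E(x)/\eta+6$. As $\theta\in2E$, parts (a) and (b) of Lemma 8 give
$$E-\theta\subseteq3E^0\subseteq tK.$$
Substituting $\operatorname{vol}E\le t^p\operatorname{vol}K$ into (4) gives $t\le2p\ln t+C$. Hence $t\le C$. ∎

### Proof of Lemma 4

For each such cell $E$, choose $\theta_E\in[0,1]^p$ at which it wins. Put $Q_E=\theta_E+K(\theta_E)/8\subseteq[-1,2]^p$. By Lemma 8(c),
$$\int_{Q_E}\frac{d\theta}{\operatorname{vol}K(\theta)}\ge32^{-p}.$$

If $\theta\in Q_E$, then Lemmas 3 and 8(c) give $E\subseteq\theta+CK(\theta)$ and $\operatorname{vol}E\ge c\operatorname{vol}K(\theta)$. Apply Lemma 7 to a John ellipsoid of $K(\theta)$, translated to $\theta$. It shows that $\theta$ lies in at most $C$ of the sets $Q_E$.

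Summing the integrals and using Lemma 8(d) bounds the number of cells by $Cr^{-p}\le C(H/\eta)^{p/2}$. ∎

### Proof of Theorem 2

Put $\ell=\log(2H/\eta)$. By periodicity, it suffices to treat $\theta\in[0,1]^p$. For each $s$, and each cell counted by Lemma 4 at $x=(s,\mathcal A)$, the encoder stores three items.

1. *The name of $E$.* All winners lie in a fixed ball. By Lemmas 3 and 8(b), they have volume at least $c(r\sqrt\eta)^p$. Lemma 7 places them in a list of size $(2H/\eta)^C$ that does not depend on $x$. A name takes $O(\ell)$ bits.
2. *The action $\pi_E(x)$.*
3. *The function $W_E(\cdot,x)$ on $2E$, to accuracy $\eta/H$.* Expand $V^{\pi_E}_\theta(x)$ in the variables $(\theta-\mu_E)/w$. On $2E$, each variable has modulus at most $1/2$. By Lemma 1, each coefficient has modulus at most $2$. It suffices to keep the $O(\ell^p)$ terms of degree $O(\ell)$, with $O(\ell)$ bits each. The constant $U_E(x)+\lambda_E$ takes $O(\ell)$ further bits.

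The length, padded to a fixed value, is at most $C(H/\eta)^{p/2}\ell^{p+1}$.

At $x$, the policy $\pi_\theta$ picks the eligible listed cell $E$ of largest stored merit and plays $a=\pi_E(x)$. A true winner is listed, so $W_E(\theta,x)\ge W(\theta,x)-2\eta/H$.

Eligibility does not depend on the state. Hence $W(\theta,x')\ge W_E(\theta,x')$ at every successor $x'$, whether or not $E$ is listed there. Lemma 2 gives
$$R^a_\theta(x)+\big(\mathsf P^a_\theta W(\theta,\cdot)\big)(x)\ge W(\theta,x)-C\eta/H.$$
Iterate this inequality, using that $W$ is bounded and $\sum_t\gamma^t=H$. With Lemma 3, we obtain
$$V_\theta^{\pi_\theta\circ\phi}(x)\ge W(\theta,x)-C\eta\ge V^*_\theta(x)-C\eta\ln(2/\eta).$$
Taking $\eta=c\epsilon/\ln(2/\epsilon)$ with $c$ small proves the theorem. ∎

### Proof of Lemma 5

Put $\omega=m^{-1/2}\le1/16$. Then
$$\mathbb Ee^{\mathrm iY_u}=(\cos\omega+\mathrm iu\sin\omega)^m.$$
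This number has modulus at least $\cos^m\omega\ge1/2$ and argument $\psi(u)=m\arctan(u\tan\omega)$. On $[0,\frac12]$ we have $0.9\sqrt m\le\psi'\le1.1\sqrt m$.

Write $i(u)$ for the index $i$ of $u\in G$, and define
$$\operatorname{sc}(u',Y)=\tfrac12\mathbb I\{|Y-8i(u')|<4\}+\tfrac14\big(1+\cos(Y-\psi(u'))\big).$$
Reporting $u'$ in place of $u$ lowers the expectation of the second term by at least $\frac18(1-\cos(\psi(u)-\psi(u')))\ge0$.

Suppose $i(u')\ne i(u)$. By Chebyshev's inequality, the indicator for $u$ has mean at least $8/9$. The event for $u'$ is disjoint from the event for $u$. So the first term loses at least $7/18$.

Suppose $i(u')=i(u)$. The first terms agree, and $0.9/k_2\le|\psi(u)-\psi(u')|\le1.1$. Since $1-\cos t\ge0.44t^2$ for $|t|\le1.1$, the loss is at least $0.44\cdot0.81/(8k_2^2)\ge1/(24k_2^2)$. ∎

### Proof of Lemma 6

*The environment.* There are three kinds of states:

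- two *action states* $[0]$ and $[1]$, labeled by their bit;
- *prefix states*, the binary strings of lengths $1,\dots,d$, labeled by their last bit;
- *suffix states*, separate copies of the strings of lengths $1,\dots,d+1$, labeled by their first bit.

Their number is $2+(2q-2)+(4q-2)=6q-2$.

A round begins at a suffix state of length one, where action $a$ leads to $[a]$. Actions have no effect elsewhere. From $[a]$, the next $d$ steps build a prefix $u$ from fair bits.

Identify strings of length $2d$ with coin indices. The completed prefix $u$ moves to the suffix state $u'y$, for $u'\in\{0,1\}^d$ and $y\in\{0,1\}$, with probability $(1+(2y-1)\beta_{uu'})/(2q)$. A suffix state of length greater than one drops its first bit.

The labels of the round are $a\,u\,u'\,y$, as required. Every transition probability is identically zero or everywhere positive, so Definition 1 holds.

*The tasks.* Let $N=|G|^p$, and let $l$ be least with $2^{-l}\le\nu/2$. The DFA $\mathcal A_z$ is the minimization of the following machine.

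1. It reads the agent's bit in the first round as an answer $\sigma$. It reads the agent's bits in the next $\log_2N$ rounds as a report $\beta'\in G^p$.
2. It reads the coin index $j$ of the next round. It then retains only $j$, the bit $e=\mathbb I\{\sigma=z_{\beta'}\}$ and, if $j\le p$, the value $\beta'_j$.
3. During the next $2q^2m$ rounds, it sums the first $m$ tosses of coin $j$. With $Y$ the normalized sum, it sets $X=\operatorname{sc}(\beta'_j,Y)$. If $j>p$, or fewer than $m$ tosses occur, it sets $X=0$.
4. It takes one fair index bit from each of $l$ further rounds. Using these bits, it accepts with probability $X/2+\nu e$, rounded down to a multiple of $2^{-l}$. Otherwise it rejects.

The verdict always comes at the end of the last round, at a fixed step $\tau\le C(k_1^2+\log k_2)$.

Steps 1 and 2 need $O(N)$ states. Step 3 stores $\beta'_j$ and three counters of range $O(m)$, so it needs $O(|G|m^3)=O(k_1^7k_2)$ states. Step 4 stores the unread part of an $l$-bit threshold, or a pending verdict and a clock, so it needs $O(2^l)=O(k_2^2)$ states. This gives the stated size.

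*The gap.* By Chebyshev's inequality, step 3 sees at least $m$ tosses with probability at least $1/2$. This probability does not depend on $j$, the report or the biases. Given the coin indices, the tosses are independent. Actions after the report have no influence on the verdict.

Each coordinate is tested with probability $1/q^2$. By Lemma 5, a false report therefore lowers $\mathbb E[X/2]$ by at least
$$\frac12\cdot\frac1{q^2}\cdot\frac12\cdot\frac1{24k_2^2}=\nu.$$

Let $M$ be the value of $\mathbb E[X/2]$ under the true report. Answering $z_\beta$ and reporting $\beta$ is accepted with probability at least $M+\nu/2$, allowing for rounding. After the other answer, a true report earns no bonus, and a false report loses at least the bonus. The acceptance probability is then at most $M$.

The value of a strategy is $\gamma^{\tau-1}(2\Pr[\text{accept}]-1)$, which gives the claimed gap. ∎

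### Proof of Theorem 3

Suppose the DFAs of Lemma 6 have at most $n$ states and $\gamma^{\tau-1}\nu\ge4\epsilon$. Start at the beginning of a round with the task $\mathcal A_z$, where $z$ is uniform. Let $\phi$ be a $b$-bit encoder that is $\epsilon$-sufficient on average.

For each $\beta\in G^p$, the first action of the corresponding policy predicts $z_\beta$ from $\phi(\mathcal A_z)$. By Lemma 6, its error probability is at most $1/4$. The bits of $z$ are independent. With $h_2$ the binary entropy, Fano's inequality gives
$$b\ge\sum_{\beta\in G^p}I\big(z_\beta;\phi(\mathcal A_z)\big)\ge\big(1-h_2(\tfrac14)\big)|G|^p\ge(k_1k_2)^p/6.\tag{5}$$

If $\epsilon=0$, the gap condition always holds. Taking $k_1k_2$ as large as the state bound allows proves part 2.

For part 1, restrict to $k_1\le c_1\sqrt H$ and $k_2\le c_1/\sqrt\epsilon$, for a small constant $c_1$. Then choose $c$ small in terms of $c_1$. The condition $2^{-cH}\le\epsilon\le c$ makes both ranges nonempty and gives
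$$\tau\le C(c_1^2+c)H\le H.$$
Thus $\gamma^{\tau-1}\ge1/e$, and the gap condition holds for small $c_1$.

Within these ranges, $k_1k_2$ can be any power of two up to $c_1^2\sqrt{H/\epsilon}/4$. Take the largest attainable product with $C(k_1k_2)^{\max\{p,7\}}\le n$, and apply (5). ∎

### Proof of Corollary 1

For each of the $2^k$ labelings, the MDPs form one family with $p=2k(k-1)$. Concatenate the encoders of Theorem 2, or use the transition table if it is shorter.

For the lower bound, take the largest $d$ with $6\cdot2^d-2\le k$, and put $p=4^d$. Then $p\ge\max\{16,k^2/144\}$. Pad the hard family with unreachable states and apply Theorem 3. ∎
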